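# Planting Short Undetectable Backdoors in Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Kim, Vaikuntanathan and Zamir (FOCS 2022) showed that a trainer who controls the coins of the Random Fourier Features algorithm can plant a white-box undetectable backdoor. The backdoor is activated by adding a secret key to the input. Their key is many times longer than the kernel bandwidth, and at such distances even an honest model is typically not robust. We ask how short the key can be.

- First, we construct keys that are much *shorter* than the bandwidth, for kernel machines that memorize many training points. If sparse noisy parities are hard to learn, the key can have any length $d^{-o(1)}$ in dimension $d$, and the detection advantage is negligible. If tensor PCA is hard, the length can be $d^{-1/4+\varepsilon}$, with advantage $o(1)$. The trainer leaves the Gaussian frequencies untouched and controls one bit per feature.
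- Second, we prove unconditionally that the exponent $1/4$ is optimal. An efficient auditor can rule out every backdoor, however planted, that perturbs inputs by at most $d^{-1/4}$.

In particular, there is a task on which the perceptron over honest random features is provably robust to perturbations of constant size, while over indistinguishable features almost every input can be flipped by a perturbation of size $d^{-1/4+\varepsilon}$.

## 1 Introduction

Suppose that a hospital pays a vendor to train a classifier. The hospital specifies the data and the algorithm, which is a linear learner over Random Fourier Features (RFF) [RR07]. It then inspects every weight of the delivered model. By the work of Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22], this inspection does not protect it. The vendor can draw the features from a distribution that looks Gaussian, and keep a key $\delta$ such that $x$ and $x+\delta$ receive opposite labels.

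How much this should worry the hospital depends on the length of $\delta$. The natural unit is the *bandwidth* of the kernel, the distance over which the model regards inputs as similar. The key of [GKVZ22] is $d^{\varepsilon}$ bandwidths long. In practice, the bandwidth is often set near the median distance between inputs, in which case the key is much longer than the distance between two unrelated patients. The authors themselves note that honest RFF models tend to be sensitive to noise, and they present their construction as a proof of concept.

Some of this length is inherent in their method. Their key negates every feature, and a perturbation much shorter than the bandwidth hardly changes most features. So the hospital might hope that the features cannot hide anything at short distances. This leads to our question.

> *How short can the key of an undetectable backdoor for Random Fourier Features be?*

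### 1.1 Our Contributions in Brief

We consider learners that use random features to approximate a Gaussian kernel machine. We take the network wide enough that, with honest coins, the approximation is uniformly good. The honest network then inherits the robustness of the kernel machine.

**Keys below the bandwidth.** A machine that memorizes many training points has large weights, whose contributions almost entirely cancel on a typical input. We show that a very short key can undo this cancellation. The vendor needs very little freedom to arrange this. The hospital may supply all the frequencies and phases, as long as the vendor decides whether each feature is a cosine or a sine.

**A matching certificate.** We give an efficient test that honest networks pass. Passing it proves that the network agrees with the kernel machine on a whole ball of radius $d^{-1/4}$ around a given input. The test covers larger balls when the network is wider.

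**Takeaways.** It is observed in [GKVZ22] that an undetectable backdoor for a robust learner would obstruct the certification of robustness. We exhibit such a learner within the RFF paradigm, and we find the radius at which the obstruction begins. Our results also identify two things that force keys to be longer: smaller weights and larger width.

## 2 Our Results and Techniques

Throughout, the bandwidth is $1$.

### 2.1 The Length of the Shortest Key

Two parameters of the kernel machine govern the answer. Its *ceiling* $B$ bounds the rescaled weights of essentially all features from above. Its *floor* $M$ bounds their typical amplitude from below. If the machine memorizes $n$ well-separated points with random labels, both are $\sqrt n$ up to logarithmic factors. We call a polynomial width $m\ge B^2d^2$ *admissible*.

**Theorem 2.1 (Informal).** *The following bounds hold for the length of an undetectable key. The attacks in the first two rows assume that sparse noisy parities are hard, and the attack in the third assumes that tensor PCA is hard. The last column is unconditional.*

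| Kernel machine | Achievable | Impossible |
|---|---|---|
| $B=O(1)$ | any $\omega(1)$, at every admissible width | any constant, at large enough polynomial width |
| $M,B=d^{\Theta(1)}$ | any $d^{-o(1)}$, at every admissible width | $d^{-\varepsilon}$, at large enough polynomial width |
| $M$ a large enough polynomial | $d^{-1/4+\varepsilon}$, at admissible widths up to $M^2d^{4}$ | $d^{-1/4}$, at every admissible width |

**Scope of the results.** The tensor PCA attack has detection advantage $o(1)$, like the ReLU backdoor of [GKVZ22]. The other attacks have negligible advantage. All three succeed on each fixed input with probability $1-o(1)$, and so on a $1-o(1)$ fraction of inputs. The construction of [GKVZ22] retains two advantages: it rests on worst-case lattice problems, and it permits any linear learner with a margin. We do not determine the exact exponent for widths between the last two rows.

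### 2.2 Backdoors from a Choice between Sine and Cosine

A feature with frequency $g$ responds to a perturbation $\delta$ through the factor $e^{\mathrm i\langle g,\delta\rangle}$. Let $\delta=t(s_1+\dots+s_k)$ for secret orthonormal vectors $s_a$. The expansion of this factor contains the term $(\mathrm it)^k\prod_a\langle g,s_a\rangle$. In an honest network, these terms have unrelated signs for different features, and they cancel. We correlate the phase of each feature with the secret product so that the terms add up. A correlation of strength $\eta$ shifts the output by roughly $\eta Mt^k$, which can be large even when $t$ is tiny.

It remains to hide the correlation. When the $s_a$ are coordinate vectors, it is a noisy parity. We can then take $\eta$ constant, as long as $k$ grows. When the $s_a$ are dense and $k$ is constant, we hide a correlation of strength nearly $d^{k/4}/\sqrt m$ by a reduction from tensor PCA. The shift becomes roughly $(M/\sqrt m)(td^{1/4})^k$, which explains the threshold $t=d^{-1/4}$.

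### 2.3 Ruling Out Shorter Keys

The auditor expands the difference between the network and the kernel machine around the input. For honest features, a spectral norm bounds the term of degree $j$ by about $Bd^{j/4}/\sqrt m$. Hence all these terms are small at radius $d^{-1/4}$. The bound holds only up to degree about $2\log_d m$, but that is also the degree at which the remainder becomes small.

### 2.4 Related Work

**Comparison to [GKVZ22] and [GVV22].** The original RFF backdoor uses Continuous LWE [BRST21]; see [CCD+26] for an implementation. Substituting the stronger hardness results of Gupte, Vafa and Vaikuntanathan [GVV22] shortens its key to polylogarithmic length. We know of no earlier undetectable RFF backdoor with a key shorter than the bandwidth.

**Other white-box backdoors.** Kalavasis et al. [KKO+24] treat obfuscated networks. Choudhary et al. [CPP+26] use sparse PCA to modify pre-trained classifiers. Bogdanov, Rosen and Vafa [BRV26] plant statistically undetectable backdoors that send distant inputs to nearby outputs. Statistical undetectability is impossible in our setting, because the honest network has no nearby adversarial examples at all.

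**Sources of our techniques.** Encoding sparse parities in the signs of Gaussian coordinates is due to Klivans and Kothari [KK14]. Applying a linear map to a Gaussian instance and then completing the noise is a standard step in average-case reductions [BB20]. Certificates from tensor flattenings appear in [RM14, HSS15], and testing a sample through its moments underlies testable learning [GKK23]. Manoj and Blum [MB21] relate memorization to backdoors based on data poisoning. Our example in Section 6 is modeled on the long-tailed distributions of Feldman [Fel20].

## 3 Preliminaries

**Notation.** All objects are indexed by the dimension $d\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_{L_q}$ for norms of random variables, and $p=\ln^2 d$. As in [GKVZ22], algorithms manipulate real numbers.

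### 3.1 Kernel Machines and Random Features

Let $K(v)=e^{-\|v\|^2/2}$. A *feature* is a pair $(g,b)$, representing the function $\cos(\langle g,\cdot\rangle+b)$. Honest features are independent, with $g\sim\mathcal N(0,I_d)$ and $b$ uniform modulo $2\pi$. This is the distribution of [GKVZ22] after rescaling inputs by $2\pi$. A *network* of width $m$ is a function
$$f(x)=\sum_{i=1}^m w_i\cos(\langle g_i,x\rangle+b_i),$$
and it classifies by its sign.

Fix a training set of polynomial size and a kernel machine $F(x)=\sum_j\alpha_jK(x-x_j)$ on it. Define
$$A(g)=\sum_j\alpha_je^{-\mathrm i\langle g,x_j\rangle},\qquad W(g,b)=2\sum_j\alpha_j\cos(\langle g,x_j\rangle+b)=A(g)e^{-\mathrm ib}+\overline{A(g)}e^{\mathrm ib}.$$
Then
$$F(x)=\mathbf E\big[A(g)e^{\mathrm i\langle g,x\rangle}\big]=\mathbf E\big[W(g,b)\cos(\langle g,x\rangle+b)\big].$$
The *canonical network* on given features has weights $w_i^F=W(g_i,b_i)/m$.

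**Definition 3.1 (Floor and ceiling).** A number $M>0$ is a *floor* for $F$ if $\Pr[|A(g)|<M]\le 1/10$. A number $B\ge1$ is a *ceiling* if $\|A\|_{L_p}\le B$. A width $m$ is *admissible* if $B^2d^2\le m\le d^{O(1)}$.

By Markov's inequality, $M\le 2B$.

**Definition 3.2 (Tracking).** An efficient learner of the weights $w$ *tracks* $F$ if, on honest features, $\sum_i|w_i-w_i^F|\le1/d$ with high probability.

The simplest example is to train any kernel machine and output its canonical network. Ridge regression over the features is another, at large width. With $n$ labels in $[-1,1]$ and penalty $\tau$, it outputs the canonical weights for the coefficients $(\widehat{\mathbf K}+\tau I)^{-1}y$, where $\widehat{\mathbf K}$ is the empirical kernel matrix. These are within $n\|\widehat{\mathbf K}-\mathbf K\|/\tau^2$ of the exact coefficients in $\ell_1$. Since $\mathbf E\|\widehat{\mathbf K}-\mathbf K\|^2\le 4n^2/m$, width $d^3n^4/\tau^4$ suffices. Section 6 gives a third example.

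**Standing assumptions.** In Sections 3–5, $F$ has ceiling $B$, the width is admissible, and the learner tracks $F$. The machine $F$ and the numbers $M,B$ are known to all parties.

The following is a version of the uniform approximation theorem of [RR07].

**Lemma 3.3.** *For constant $R$, the honestly trained network satisfies $\sup_{\|x\|\le R}|f(x)-F(x)|=o(1)$ with high probability.*

*Proof.* By tracking, it suffices to treat the canonical network. Write $W_i=W(g_i,b_i)$, and omit terms with $W_i=0$. The map $u\mapsto W_i(\cos(u/|W_i|+b_i)-\cos b_i)$ is $1$-Lipschitz and vanishes at $0$. Apply it to $u=|W_i|\langle g_i,x\rangle$. Symmetrization and the contraction principle [LT91] bound the expected supremum by
$$\frac2{\sqrt m}\Big(\|W\|_{L_2}+2R\,\big(\mathbf E\,W^2\|g\|^2\big)^{1/2}\Big)=O\big(B\sqrt{d/m}\big)=o(1).\qquad\blacksquare$$

### 3.2 Undetectability and Hardness Assumptions

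A backdoor is *white-box undetectable* if no polynomial-size distinguisher has non-negligible advantage in telling the backdoored network from the honest one, given the training data and all frequencies, phases and weights. It is *weakly undetectable* if every such advantage is $o(1)$.

Given $k$, fix disjoint blocks $I_1,\dots,I_k\subseteq[d]$, each of size $D=\lfloor d/k\rfloor$.

**Assumption 3.4 (Sparse noisy parities).** Let $k\to\infty$ with $k\le\ln d$, and choose $j_a\in I_a$ uniformly and independently. Consider samples $(u,\,e\prod_a u_{j_a})$, where $u$ is uniform in $\{\pm1\}^d$ and $e$ is an independent sign of mean $1/2$. Polynomially many such samples are indistinguishable from uniform, up to negligible advantage.

**Assumption 3.5 (Tensor PCA).** Let $k\ge 3$ be constant and $\lambda=d^{(k-1)/4}$. Let $s_1,\dots,s_k$ be independent and uniform in $\{\pm D^{-1/2}\}^D$, and let $N\in\mathbb R^{D^k}$ be standard Gaussian. Every polynomial-size distinguisher has advantage $o(1)$ between $N$ and $N+\lambda s_1\otimes\dots\otimes s_k$.

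These are the block forms of two standard conjectures. The best known algorithms for sparse noisy parities take time $d^{\Theta(k)}$ [FGKP09, Val15]. The conjectured threshold for tensor PCA is $\lambda\approx d^{k/4}$ [RM14]. It is supported by sum-of-squares lower bounds [HKP+17] and by reductions from a hypergraph version of planted clique [BB20].

## 4 Short Backdoors from the Choice of Phases

In this section, we describe one template and instantiate it under each assumption. The number of blocks $k$ is always a multiple of $4$.

### 4.1 The Template

The template has four ingredients.

- A step size $t>0$.
- An odd function $\psi$ with $\mathbf E\,\psi(z)^2=1$ for $z\sim\mathcal N(0,1)$.
- Independent secret unit vectors $s_a$ supported on $I_a$, with $\mathbf E\,s_as_a^{\top}=I/D$ on that block.
- An efficiently computable *payload* $Q:\mathbb R^d\to\mathbb C$ with $|Q|\le|A|$ everywhere.

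Define
$$P(g)=\prod_{a=1}^k\psi(\langle g,s_a\rangle),\qquad \xi(g,b)=\frac{\operatorname{Re}\big(\overline{A(g)Q(g)}\,e^{2\mathrm ib}\big)}{|A(g)|^2},$$
with $\xi=0$ where $A=0$. The function $\xi$ does not depend on the secret. It satisfies $|\xi|\le1$ and $\xi(g,b+\pi/2)=-\xi(g,b)$. Each instantiation specifies a bias $\beta(g,b)\in[-1,1]$ that is an odd function of $\xi(g,b)P(g)$.

> **Algorithm 1: Backdoor**
> 1. Sample the secret $s=(s_1,\dots,s_k)$, and receive honest features $(g_i,b_i)$.
> 2. Independently for each $i$, sample a sign $\sigma_i$ of mean $\beta(g_i,b_i)$.
> 3. If $\sigma_i=-1$, replace $b_i$ with $b_i+\pi/2$.
> 4. Run the prescribed learner on these features, and return its network $\tilde f$.

> **Algorithm 2: Activate**
> Given $x$ and a desired label $y\in\{\pm1\}$, return $x+\delta_y$, where $\delta_y=t(ys_1+s_2+\dots+s_k)$.

The key has length $t\sqrt k$.

If the signs were uniform, Step 3 would produce honest features. So for undetectability it suffices to show that the signs look uniform given the original features. Once we know this, every efficiently checkable event that holds with high probability for the honest network also holds for $\tilde f$. We use two such events. First, $\tilde f(x)=F(x)+o(1)$ at any fixed $x$. Second, the weights satisfy the tracking condition, so $\tilde f$ is everywhere within $1/d$ of the canonical network on the modified features.

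**Lemma 4.1.** *Fix $s$ and a point $x'$, which may depend on $s$. The value at $x'$ of the canonical network on the modified features has variance at most $4/d^2$. For every real $\eta$, its mean is within $\mathbf E\,|W|\,|\beta-\eta\xi P|$ of*
$$F(x')+\frac\eta2\operatorname{Re}\mathbf E\big[Q(g)P(g)e^{\mathrm i\langle g,x'\rangle}\big].$$
*Both displayed expectations are over an honest feature.*

*Proof.* The modified features are independent. Relative to the honest distribution, each has density
$$\frac{1+\beta(g,b)}2+\frac{1-\beta(g,b-\pi/2)}2=1+\beta(g,b)\le 2 .$$
Since $\mathbf EW^2=2\,\mathbf E|A|^2$, the variance is at most $4B^2/m\le 4/d^2$. The mean is
$$F(x')+\operatorname{Re}\mathbf E\big[\beta\, We^{\mathrm ib}e^{\mathrm i\langle g,x'\rangle}\big].$$
Replace $\beta$ by $\eta\xi P$, at the stated cost. Since $We^{\mathrm ib}=A+\bar Ae^{2\mathrm ib}$, averaging over $b$ gives $\mathbf E_b[\xi We^{\mathrm ib}]=AQ\bar A/(2|A|^2)=Q/2$. ∎

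To evaluate this mean, we use the fact that a fixed function of $g$ is nearly independent of a few random projections of $g$.

**Lemma 4.2 (Decorrelation).** *Let $h_1,\dots,h_k:\mathbb R\to\mathbb C$ satisfy $\mathbf E|h_a(z)|^2\le1$, and suppose their means $\mu_a=\mathbf E\,h_a(z)$ all have modulus $c$. For every fixed $V:\mathbb R^d\to\mathbb C$,*
$$\Big(\mathbf E_s\Big|\mathbf E_g\Big[V(g)\prod_ah_a(\langle g,s_a\rangle)\Big]-\mathbf E[V]\prod_a\mu_a\Big|^2\Big)^{1/2}\le\|V\|_{L_2}\big((c+D^{-1/4})^k-c^k\big).$$

We defer the proof to Section 4.4. To apply the lemma, write
$$P(g)e^{\mathrm i\langle g,\delta_y\rangle}=\prod_ah_a(\langle g,s_a\rangle),$$
where $h_1(z)=\psi(z)e^{\mathrm iytz}$ and $h_a(z)=\psi(z)e^{\mathrm itz}$ for $a>1$. Because $\psi$ is odd and $4$ divides $k$,
$$\prod_a\mu_a=y\,c^k,\qquad\text{where } c=\mathbf E[\psi(z)\sin tz]. \tag{1}$$

**Corollary 4.3.** *Let $M$ be a floor for $F$, and take $Q=\min(M,|A|)$. Suppose that $c\ge t/2$ and $kD^{-1/4}=o(t)$. For each $x$ with $\|x\|\le1$, with high probability over $s$, both labels $y$ satisfy*
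$$y\operatorname{Re}\mathbf E\big[Q(g)P(g)e^{\mathrm i\langle g,x+\delta_y\rangle}\big]\ge \frac M3\Big(\frac t2\Big)^k .$$

*Proof.* Let $V=Qe^{\mathrm i\langle g,x\rangle}$. Then $\|V\|_{L_2}\le M$, and
$$\operatorname{Re}\mathbf E[V]\ge MK(x)-\mathbf E[M-Q]\ge M(e^{-1/2}-1/10)\ge M/2.$$
The error in Lemma 4.2 is at most $Mc^k\big((1+D^{-1/4}/c)^k-1\big)=o(Mc^k)$. The claim follows from (1) and Markov's inequality. ∎

All failure probabilities in this section are uniform in $x$. By Markov's inequality, each attack therefore succeeds, with high probability, on a $1-o(1)$ fraction of any fixed distribution over the eligible inputs.

### 4.2 Backdoors from Sparse Parities

Here $s_a$ is a uniformly random standard basis vector in $I_a$, and
$$\psi(z)=\operatorname{sgn}(\sin tz),\qquad \beta=\xi P/2.$$
Thus $c=\mathbf E|\sin tz|$.

**Theorem 4.4.** *Let $k\to\infty$ with $k\le\ln d$. Under Assumption 3.4, this backdoor is white-box undetectable for every $t$ and $Q$. Moreover, the following hold.*

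1. *Suppose that $F$ has floor $M$, that $|F|\le1$ on the ball of radius $2$, and that $\rho=4\sqrt k\,M^{-1/k}\le1$. Then the keys can have length $\rho$. For each $x$ in the unit ball, with high probability, $\operatorname{sgn}\tilde f(x+\delta_y)=y$ for both labels $y$.*
2. *Suppose that $B\le d^{1/5}$ and $k=o(\ln d)$. Then the keys can have length $2\sqrt k$. For each $x$ with $|F(x)|=\Omega(1)$, with high probability, $\tilde f(x+\delta_{-1})$ and $\tilde f(x)$ have opposite signs.*

*Proof.*

*Indistinguishability.* Suppose we are given $m$ samples $(u_i,v_i)$ from one of the two distributions in Assumption 3.4. Draw each coordinate $g_{ij}$ from $\mathcal N(0,1)$ conditioned on $\psi(g_{ij})=u_{ij}$. Since $\psi$ is odd, $g_i$ is standard Gaussian. Draw $b_i$ uniformly, draw a sign $\zeta_i$ of mean $\xi(g_i,b_i)$, and put $\sigma_i=\zeta_iv_i$.

If the labels $v_i$ are uniform, the $\sigma_i$ are uniform and independent of the features. If the labels are noisy parities, the $\sigma_i$ are conditionally independent with means $\xi P/2$, as in Algorithm 1. So a distinguisher for the signs would contradict Assumption 3.4.

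*Activation in Part 1.* Take $Q=\min(M,|A|)$ and $t=4M^{-1/k}\le 1$. From $|\sin u|\ge|u|-|u|^3/6$ we get
$$c\ge\sqrt{2/\pi}\,(t-t^3/3)\ge t/2.$$
Since $M\le d^{O(1)}$ and $k\to\infty$, we have $t=d^{-o(1)}$, so Corollary 4.3 applies. By Lemma 4.1 with $\eta=1/2$ and Chebyshev's inequality, with high probability
$$y\tilde f(x+\delta_y)\ge \frac{M(t/2)^k}{12}-1-o(1)=\frac{2^k}{12}-1-o(1)>0 .$$

*Activation in Part 2.* Take $Q=A$ and $t=2$. Since $\mathbf E\sin^2 2z=(1-e^{-8})/2$, we have $0.49\le c\le 0.71$. Let $V=Ae^{\mathrm i\langle g,x\rangle}$, so that $\mathbf E[V]=F(x)$.

We apply Lemma 4.2 to both terms in Lemma 4.1. For the term $F(x+\delta_{-1})$ we use the functions $e^{\pm2\mathrm iz}$, which have mean $e^{-2}$. For the second term we use (1). Each error is at most $BkD^{-1/4}=d^{-\Omega(1)}$. So with high probability
$$\tilde f(x+\delta_{-1})=\big(e^{-2k}-c^k/4\big)F(x)\pm d^{-\Omega(1)} .$$
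Now $e^{-2k}=o(c^k)$ and $c^k=d^{-o(1)}$, so this value has the sign of $-F(x)$. On the other hand, $\tilde f(x)=F(x)+o(1)$. ∎

Letting $k$ grow slowly enough gives the attacks in the first two rows of Theorem 2.1.

### 4.3 Backdoors from Tensor PCA

Here $k$ is constant, $s_a$ is uniform in $\{\pm D^{-1/2}\}^{I_a}$, and $\psi(z)=z$. Writing $\Phi$ for the standard normal distribution function, we set
$$\kappa=\frac{d^{(k-1)/4}}{2\sqrt m},\qquad \beta=2\Phi(\kappa\,\xi P)-1 .$$

**Theorem 4.5.** *Let $m\ge d^{2k+1}$. Under Assumption 3.5, this backdoor is weakly undetectable. Suppose in addition that $F$ has floor $M$, that $|F|\le1$ on the ball of radius $2$, and that*
$$\rho=\sqrt k\;d^{-1/4}\big(dm/M^2\big)^{1/(2k)}\le1 .$$
*Then the keys can have length $\rho$. For each $x$ in the unit ball, with high probability, $\operatorname{sgn}\tilde f(x+\delta_y)=y$ for both labels $y$.*

*Proof.*

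*Indistinguishability.* Suppose we are given a tensor $Y\in\mathbb R^{D^k}$. Sample honest features. Let $G$ be the $m\times D^k$ matrix whose $i$-th row is $g_i|_{I_1}\otimes\dots\otimes g_i|_{I_k}$. Obtain $R$ from $G$ by multiplying row $i$ by $\xi(g_i,b_i)$.

The rows of $G$ are independent and isotropic. Bounding the operator norm by the Frobenius norm gives
$$\mathbf E\|G^\top G-mI\|^2\le m(D^2+2D)^k\le md^{2k}.$$
Hence $\|R\|\le\|G\|\le2\sqrt m$, except with probability $O(1/d)$. We abort if $\|R\|>2\sqrt m$. Otherwise, we draw $z'\sim\mathcal N(0,I_m)$ and set
$$z=\frac{RY}{2\sqrt m}+\Big(I-\frac{RR^\top}{4m}\Big)^{1/2}z',\qquad \sigma_i=\operatorname{sgn}z_i .$$

Condition on the features and the secret. In both cases of Assumption 3.5, $z$ is Gaussian with covariance $I_m$. If $Y$ is pure noise, then $z$ has mean zero and the signs are uniform. If $Y$ has a spike, then $z_i$ has mean $\kappa\,\xi(g_i,b_i)P(g_i)$, so the signs are independent with means $\beta(g_i,b_i)$. A distinguisher for the signs thus gives one for tensor PCA, with a loss of $O(1/d)$ in advantage.

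*Activation.* Take $Q=\min(M,|A|)$ and $t=\rho/\sqrt k$. Then $c=te^{-t^2/2}\ge t/2$. Since $m\ge M^2$, we also have $t\ge d^{-1/4+1/(2k)}$, so Corollary 4.3 applies.

Let $\eta=\sqrt{2/\pi}\,\kappa$. Taylor's theorem gives $|\beta-\eta\xi P|\le\kappa^3|P|^3$. The error in Lemma 4.1 is therefore
$$O(B\kappa^3)=O\Big(\frac B{\sqrt m}\cdot\frac{d^{3k/4}}m\Big)=o(1).$$
Our choice of $t$ gives $\kappa Mt^k=d^{1/4}/2$. So with high probability
$$y\tilde f(x+\delta_y)\ge\frac{\eta M}{6}\Big(\frac t2\Big)^k-1-o(1)=\Omega(d^{1/4}).\qquad\blacksquare$$

If $m\le M^2d^4$, then $\rho\le\sqrt k\,d^{-1/4+5/(2k)}$. Taking $k$ large gives the attack in the third row of Theorem 2.1.

### 4.4 Proof of the Decorrelation Lemma

*Proof (of Lemma 4.2).* Let $u_a=h_a(\langle\cdot,s_a\rangle)-\mu_a$. This is a random element of the Gaussian $L_2$ space on the coordinates $I_a$. Let $T_a$ be the positive operator $v\mapsto\mathbf E_s[\langle v,u_a\rangle u_a]$.

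Let $u_a'$ be defined from an independent copy $s_a'$ of $s_a$. If $\hat h_j$ are the Hermite coefficients of $h_a$, then
$$\langle u_a,u_a'\rangle=\sum_{j\ge1}|\hat h_j|^2\langle s_a,s_a'\rangle^j ,$$
which has modulus at most $|\langle s_a,s_a'\rangle|$. Bounding the operator norm by the Hilbert–Schmidt norm,
$$\|T_a\|^2\le\mathbf E|\langle u_a,u_a'\rangle|^2\le\mathbf E\langle s_a,s_a'\rangle^2=1/D .$$

For nonempty $J\subseteq[k]$, let $V_J$ be the conditional expectation of $\overline V$ given the blocks in $J$. Since the $s_a$ are independent,
$$\mathbf E_s\Big|\mathbf E_g\Big[V\prod_{a\in J}u_a\Big]\Big|^2=\Big\langle\Big(\bigotimes_{a\in J}T_a\Big)V_J,\,V_J\Big\rangle\le D^{-|J|/2}\,\|V\|_{L_2}^2 .$$
Now expand $\prod_a(\mu_a+u_a)$ and use the triangle inequality. The terms with $J\neq\emptyset$ contribute at most
$$\|V\|_{L_2}\sum_{J\ne\emptyset}c^{k-|J|}D^{-|J|/4}=\|V\|_{L_2}\big((c+D^{-1/4})^k-c^k\big).\qquad\blacksquare$$

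## 5 Certifying the Absence of Shorter Keys

We now allow the trainer to return any network of width $m$, with arbitrary frequencies, phases and weights. The perturbation may depend on the input in any way. The notation $\tilde O$ hides constants and powers of $\ln d$ that depend on $\ell$.

**Theorem 5.1.** *Let $\ell\ge1$ be a bounded integer with $d^\ell\le m$, and let $\rho>0$. Let $\tilde f$ be the output of any weakly undetectable backdoor. For each $x$, with high probability,*
$$\sup_{\|\delta\|\le\rho}|\tilde f(x+\delta)-F(x+\delta)|\le\tilde O\Big(\frac{Bd^{1/4}}{\sqrt m}\big(1+\rho d^{1/4}\big)^{2\ell}\Big)+5B\,\frac{(2\rho^2)^\ell}{\ell!}+\frac1d. \tag{2}$$

We use the following matrix inequality.

**Lemma 5.2 ([Tro16]).** *Let $S_1,\dots,S_m$ be independent, centered, complex $N\times N$ random matrices. Put $v=\max\{\|\sum_i\mathbf E S_iS_i^*\|,\|\sum_i\mathbf E S_i^*S_i\|\}$ and $L^2=\mathbf E\max_i\|S_i\|^2$. Then*
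$$\mathbf E\Big\|\sum_iS_i\Big\|=O\big(\sqrt{v\ln 2N}+L\ln 2N\big).$$

*Proof (of Theorem 5.1).* We give an efficient test that implies (2) and that honest networks pass with high probability. By weak undetectability, $\tilde f$ also passes with high probability.

*The test.* First check that the weights are within $1/d$ of $w^F$ in $\ell_1$. This accounts for the last term of (2), and lets us work with the canonical network $f$ on the given features.

Let $H_a(g)$ be the vector of all orthonormal Hermite polynomials of degree at most $a$. It has $O(d^a)$ entries. Every polynomial $q$ of degree at most $a$ equals $\langle\hat q,H_a\rangle$ for a vector with $\|\hat q\|=\|q\|_{L_2}$. Define the linear functional
$$\mathcal L[q]=\sum_iw_i^Fe^{\mathrm i(\langle g_i,x\rangle+b_i)}q(g_i)-\mathbf E\big[A(g)e^{\mathrm i\langle g,x\rangle}q(g)\big],$$
and the matrices
$$\Delta_a=\mathcal L[H_aH_a^\top]\quad(0\le a\le\ell),\qquad \Gamma=\frac1m\sum_iH_\ell(g_i)H_\ell(g_i)^\top .$$
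These have polynomial size. The expectations in them are sums of products of explicit one-dimensional Gaussian integrals. The test computes
$$\mathrm{Cert}=\sum_{j=0}^{2\ell-1}\rho^j\|\Delta_{\lceil j/2\rceil}\|+\Big(\|\Gamma\|\max_i|W(g_i,b_i)|+B\Big)\frac{(2\rho^2)^\ell}{\ell!},$$
and accepts if this is at most the sum of the first two terms of (2).

*Soundness.* Let $\|\delta\|\le\rho$. We have
$$f(x+\delta)-F(x+\delta)=\operatorname{Re}\mathcal L\big[e^{\mathrm i\langle g,\delta\rangle}\big].$$
Expand the exponential up to degree $2\ell-1$. Factor $\langle g,\delta\rangle^j$ into its $\lfloor j/2\rfloor$-th and $\lceil j/2\rceil$-th powers. Since $\mathbf E z^{2a}=(2a-1)!!\le j!$ for $a\le\lceil j/2\rceil$, we get
$$\big|\mathcal L[\langle g,\delta\rangle^j]\big|\le j!\,\rho^j\,\|\Delta_{\lceil j/2\rceil}\|.$$

The remainder of the expansion has modulus at most $\langle g,\delta\rangle^{2\ell}/(2\ell)!$. For the two parts of $\mathcal L$, we have
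$$\frac1m\sum_i\frac{\langle g_i,\delta\rangle^{2\ell}}{(2\ell)!}\le\|\Gamma\|\,\frac{(2\ell-1)!!\,\rho^{2\ell}}{(2\ell)!}\le\|\Gamma\|\frac{(2\rho^2)^\ell}{\ell!}$$
and, by Cauchy–Schwarz,
$$\mathbf E\,|A|\frac{\langle g,\delta\rangle^{2\ell}}{(2\ell)!}\le B\,\frac{\sqrt{(4\ell-1)!!}\;\rho^{2\ell}}{(2\ell)!}\le B\,\frac{(2\rho^2)^\ell}{\ell!}.$$
So $|f(x+\delta)-F(x+\delta)|\le\mathrm{Cert}$, for every choice of features.

*Completeness.* For honest features, $\Delta_a$ is the centered average of $m$ independent copies of
$$X=We^{\mathrm i(\langle g,x\rangle+b)}H_aH_a^\top .$$
Recall that $|W|\le2|A|$. Gaussian hypercontractivity states that $\|q\|_{L_r}\le(r-1)^{a/2}\|q\|_{L_2}$ for $r\ge 2$ and $q$ of degree at most $a$. Together with Hölder's inequality, it gives
$$\|\mathbf EXX^*\|=\|\mathbf EX^*X\|=\sup_{\|u\|=1}\mathbf E\big[W^2\|H_a\|^2\langle u,H_a\rangle^2\big]=O(B^2d^a)$$
and
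$$\big(\mathbf E\max_i\|X_i\|^2\big)^{1/2}\le m^{2/p}\,\|W\|_{L_p}\,\big\|\,\|H_a\|^2\big\|_{L_p}=\tilde O(Bd^a).$$
Centering does not increase the first quantity, and it at most doubles the second.

Since $d^a\le m$, Lemma 5.2 and Markov's inequality show that, with high probability,
$$\|\Delta_a\|=\tilde O\big(B\sqrt{d^a/m}\big)\quad\text{for all }a\le\ell.$$
The same argument without the scalar factor gives $\|\Gamma\|\le1+\tilde O(\sqrt{d^\ell/m})$. Finally, $\Pr[|A|>2B]\le2^{-p}$, so $\max_i|W(g_i,b_i)|\le4B$ with high probability. Substituting these bounds into $\mathrm{Cert}$, and using $d^{\lceil j/2\rceil/2}\le d^{(j+1)/4}$, shows that the test accepts. ∎

**Corollary 5.3.** *Fix $\gamma>0$, and suppose that $yF\ge\gamma$ on the ball of radius $\rho$ around $x$. In each of the following cases, with high probability, the output of any weakly undetectable backdoor gives the label $y$ to the whole ball.*

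1. *$\rho=d^{-1/4}$.*
2. *$\rho=d^{-\varepsilon}$, $B\le d^{C}$, and $m\ge B^2d^{\ell+1}$, for constants $\varepsilon,C>0$ and an integer $\ell>C/\varepsilon$.*
3. *$\rho$ and $B$ are constants, and $m\ge B^2d^{\ell+1}$ for a large enough constant $\ell=\ell(\rho,B,\gamma)$.*

*Proof.* We check that the right side of (2) is eventually less than $\gamma$.

In Case 1, choose $\ell$ with $d^\ell\le m<d^{\ell+1}$. The first term is $\tilde O(d^{-3/4})$. The second is at most $10Bd^{-\ell/2}\le10B\sqrt{d/m}=o(1)$.

In Cases 2 and 3, the first term is $\tilde O(d^{-1/4})$. The second term is $o(1)$ in Case 2, and it is less than $\gamma/2$ in Case 3 once $\ell$ is large. ∎

This proves the last column of Theorem 2.1.

## 6 A Robust Learner with a Short Backdoor

Finally, we show that all our hypotheses hold together for a standard learner. The *margin perceptron* starts from $w=0$ and passes once through the sample. On an example $(x,y)$ with $yf(x)<1/4$, it adds $\frac2m\,y\cos(\langle g_i,x\rangle+b_i)$ to each $w_i$. It sees only feature vectors and labels, so it is an instance of the RFF training algorithm of [GKVZ22].

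**Theorem 6.1.** *For every $\varepsilon\in(0,1/4)$, there are a data distribution, a polynomial sample size and a polynomial width for which the margin perceptron has the following properties, each with high probability.*

1. *With honest features, for a $1-1/d$ fraction of examples $(x,y)$, every point within distance $1/2$ of $x$ receives the label $y$.*
2. *Under Assumption 3.5, a weakly undetectable backdoor with keys of length at most $d^{-1/4+\varepsilon}$ can force either label on a $1-o(1)$ fraction of inputs. Under Assumption 3.4, a white-box undetectable backdoor does so with keys of length at most $d^{-1/k}$, for any multiple of four $k\to\infty$ with $k\le\sqrt{\ln d}$.*
3. *Every weakly undetectable backdoor leaves a $1-o(1)$ fraction of inputs robust at radius $d^{-1/4}$.*

*Proof.* Let $r>3/\varepsilon$ be a multiple of $4$. Put $n=d^{2r}$ and $m=nd^3$, and draw $nd^2$ examples.

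*The distribution.* With probability $1-1/d$, the label $y$ is uniform, and $x$ is drawn from any fixed distribution on the points of the unit ball within $1/10$ of $ye_1$. We call these two sets *clusters*. With probability $1/d$, the input is one of $n$ equally likely *outliers*, which lie at distance at least $d$ from each other and from the origin. For now, let the labels of the outliers be independent uniform signs. With high probability, the sample meets both clusters and every outlier.

*The exact run.* Consider the perceptron run with the exact kernel $K$. The kernel is at least $0.98$ within a cluster, at most $0.2$ between the clusters, and exponentially small between an outlier and any other input.

By induction, the run updates exactly once for each cluster and each outlier, on its first visit. Indeed, the margin is at most $o(1)$ on a first visit and at least $0.7$ on every later visit. The result is
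$$F(x)=K(x-x_+)-K(x-x_-)+\sum_{j=1}^ny_jK(x-x_j),$$
where $x_\pm$ are the first points seen in the two clusters. On the ball of radius $2$, we have $|F|\le 1$. Within distance $1/2$ of the cluster labeled $y$,
$$yF\ge e^{-0.7^2/2}-e^{-1.3^2/2}-o(1)>1/3 .$$

*The ceiling.* The order in which the outliers arrive is independent of their labels. By Khintchine's inequality, every intermediate machine of the exact run satisfies $\mathbf E|A(g)|^p\le(2+\sqrt{pn})^p$, where the expectation is over $g$ and the labels. By Markov's inequality and a union bound, with high probability all of these machines have ceiling
$$B=2(2+\sqrt{pn})=O(\sqrt n\ln d).$$
In particular, $m$ is admissible.

*The floor.* Fix $g$. Among the $n$ numbers $e^{-\mathrm i\langle g,x_j\rangle}$, either half have real part of modulus at least $1/\sqrt2$, or half have imaginary part of modulus at least $1/\sqrt2$. The Erdős–Littlewood–Offord inequality then gives, over the labels,
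$$\Pr[|A(g)|<M]=O\big((M+1)/\sqrt n\big).$$
Averaging over $g$ and applying Markov's inequality shows that $M=\sqrt n/\ln d$ is a floor with high probability. Now fix labels for which the floor and ceiling bounds hold with high probability over the sample.

*Tracking.* Fix such a sample. At each step of the exact run, compare the current machine with its canonical network at the current example. By the Marcinkiewicz–Zygmund inequality, their difference has $L_p$ norm
$$O\big(B\sqrt{p/m}\big)=O(\ln d/d).$$
So it exceeds $0.1$ with probability $d^{-\omega(1)}$. By a union bound and induction, the perceptron over honest features makes the same updates as the exact run, with high probability. Its output is then exactly $w^F$.

*Conclusion.* Part 1 follows from Lemma 3.3, and Part 3 follows from Corollary 5.3.

For Part 2, the trainer computes $F$ by the exact run and then executes Algorithm 1. We have $d^{2r+1}\le m\le M^2d^4$. So Theorem 4.5 with $r$ blocks gives keys of length at most
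$$\sqrt r\,d^{-1/4+5/(2r)}\le d^{-1/4+\varepsilon}.$$
Since $M\ge d^2$, Theorem 4.4 gives keys of length at most $4\sqrt k\,d^{-2/k}\le d^{-1/k}$. ∎
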